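# Robust hypothesis testing beyond the union bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of deciding which of $k$ total variation balls, separated by a margin $\epsilon$, contains the density of a sample. Combining optimal pairwise tests gives the error bound $(k-1)e^{-n\epsilon^2/2}$. We construct a test for which the factor $k-1$ becomes $O(k^{3/5})$. With another choice of its parameters the test needs only $(2/3+o(1))\epsilon^{-2}\log k$ observations, a third of what the pairwise bound requires. The constant $2/3$ is best possible. For every fixed margin we find the exact asymptotic sample size, and the exact error exponent in a range above it. If the observations may be dependent, our exponent is exact at all rates.

KEY WORDS AND PHRASES: robust detection, multiple hypotheses, total variation, error exponents

## 1 Result

We work in the model of Devroye, Györfi and Lugosi [2]. Given nominal densities $f^{(1)},\dots,f^{(k)}$ on $\mathbb R^d$, write $\|\cdot\|$ for the $L_1$ norm and put
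$$\Delta_j=\tfrac12\min_{i\ne j}\|f^{(i)}-f^{(j)}\|,\qquad H_j=\{f:\|f-f^{(j)}\|\le\Delta_j-\epsilon\}.$$
We take $0<\epsilon<1$ and $\epsilon\le\min_j\Delta_j$, so that no hypothesis is empty. The observations $X_1,\dots,X_n$ are i.i.d. with a density $f$ in one of the $H_j$, and the task is to find $j$. The main theorem of [2] bounds the error probability of a minimum distance test by $2k(k-1)^2e^{-n\epsilon^2/2}$.

A better bound follows from the theory of two convex hypotheses, due to Huber [8], Le Cam [11] and Birgé [1]. Members of different balls have Hellinger affinity at most $\sqrt{1-\epsilon^2}$. Testing every pair and applying the union bound therefore gives
$$\mathbb P\{\text{error}\}\le(k-1)(1-\epsilon^2)^{n/2}.\tag{1}$$
Goldenshluger, Juditsky and Nemirovski [7] optimize the aggregation of such tests, which again yields (1) when all affinities equal $\sqrt{1-\epsilon^2}$. As regards the exponent and the dependence on $k$, (1) is the best density-free bound we know of. Recent work treats the sample complexity for $k=2$ (Vallinayagam, Pensia and Jog [14]) and the related problem of hypothesis selection (Zou [15], Kale, Shaeiri and Talwar [9]), with sample sizes measured up to constant factors. The difficulties of the case $k>2$ are surveyed by Fauß, Zoubir and Poor [3].

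The exponent in (1) is optimal for $k=2$. We show that the dependence on $k$ is not. One case of our bound is
$$\mathbb P\{\text{error}\}\le 81\,e^{12\epsilon}\,k^{3/5}e^{-n\epsilon^2/2}.$$
Our bounds also hold in the *dependent model*. There the nominal densities of $X_t$ may be known measurable functions of $X_1,\dots,X_{t-1}$, always with $\min_j\Delta_j\ge\epsilon$. The hypothesis $H_j$ then says that the conditional density of each observation lies in the corresponding $j$-th ball.

To define the test, for $i<j$ let $T_{ij}(x)=1$ if $f^{(i)}(x)>f^{(j)}(x)$ and $T_{ij}(x)=-1$ otherwise. Put $T_{ji}=-T_{ij}$, $T_{ii}=0$, and $m_{ij}=\frac12\int(f^{(i)}+f^{(j)})T_{ij}$. If $f\in H_i$ and $j\ne i$, then
$$\int fT_{ij}-m_{ij}\ \ge\ \tfrac12\|f^{(i)}-f^{(j)}\|-\|f-f^{(i)}\|\ \ge\ \epsilon.\tag{2}$$
In particular, $|m_{ij}|\le1-\epsilon$. In the dependent model, $T_{ij}$ and $m_{ij}$ are computed afresh for each observation.

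Let $U$ be uniform on $[-1,1]$. For $0<\sigma\le1$ and $0<\lambda<1$ define
$$Z(\sigma,\lambda)=\mathbb E(1-\lambda U)^{-1/\sigma},\qquad G(\sigma,\lambda)=-\log(1-\lambda\epsilon)-\sigma\log Z(\sigma,\lambda),$$
and $G(\sigma)=\max_\lambda G(\sigma,\lambda)$. The maximum exists and is positive, because $G(\sigma,\lambda)$ is positive for small $\lambda$ and tends to $-\infty$ as $\lambda\to1$. For $\alpha,\rho\in(0,1]$ we write $s=1/(1+\rho)$ throughout, and set
$$\varphi_b(s)=a^{1-s}b^s+(1-a)^{1-s}(1-b)^s\quad(a=b+\epsilon),\qquad B(\rho)=-\log\max_{0\le b\le1-\epsilon}\varphi_b(s),$$
$$r(\alpha,\rho)=(1-s)(1+\alpha),\qquad F(\alpha,\rho)=\min\{(1-s)G(\alpha)+sG(\rho),\ B(\rho)\}.$$

The parameters of the test are $\alpha$, $\rho$ and, for $\sigma\in\{\alpha,\rho\}$, a number $\lambda_\sigma$ with $\gamma_\sigma:=G(\sigma,\lambda_\sigma)>0$. They determine $B=B(\rho)$ and
$$D_\sigma=\Big(\frac{1+\lambda_\sigma}{1-\lambda_\sigma}\Big)^{1/\sigma},\qquad K_\sigma=\frac{\lambda_\sigma\epsilon}{(1-\lambda_\sigma\epsilon)(e^{\gamma_\sigma}-1)},\qquad \eta=\min_{\sigma\in\{\alpha,\rho\}}\frac1{2K_\sigma D_\sigma^2},$$
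$$\delta=k^{r(\alpha,\rho)}\exp\big(-n\min\{(1-s)\gamma_\alpha+s\gamma_\rho,\ B\}\big).$$
Jensen's inequality gives $Z\ge1$, so $K_\sigma\ge1$ and $\eta\le1/2$.

The test keeps a *pool* $S$ of indices. An *update of order $\sigma$* acts on positive weights $(w_j)_{j\in S}$ as follows. Let $W$ be their sum, $p_j=w_j/W$ and $\lambda=\lambda_\sigma$. Take the probability vector $\nu$ on $S$ of least Euclidean norm such that
$$\nu_j\le D_\sigma p_j,\qquad 1-\lambda\epsilon-\lambda\sum_{l\in S}m_{jl}\nu_l\le(1-\lambda\epsilon)(\nu_j/p_j)^\sigma\qquad(j\in S).\tag{3}$$
On reading the next observation $X$, replace $w_j$ by
$$w_j'=\frac{W\nu_j(1-\lambda u_j)^{-1/\sigma}}{Z(\sigma,\lambda)},\qquad\text{where }u_j=\sum_{l\in S}\nu_lT_{jl}(X).\tag{4}$$

Initially the pool contains all indices, each with two weights $v_j=w_j=1/k$. Let $V$ and $W$ denote the current sums of these weights over the pool. Round $t=0,1,\dots,n$ has two parts.

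1. While some $i\in S$ has $v_i>\eta V$ or $w_i>\eta W$, *promote* the smallest such $i$. This means scheduling a *duel* between $i$ and every other $j\in S$, with threshold
$$\xi_{ij}=\delta\,k^{-\alpha}V^{-\alpha}e^{t\gamma_\alpha+(n-t)B}\,\frac{w_j}{W},$$
and then deleting $i$ from the pool.
2. If $t<n$ and $S\neq\emptyset$, use $X_{t+1}$ to update $(v_j)$ with order $\alpha$ and $(w_j)$ with order $\rho$.

A duel scheduled in round $t$ is decided by $X_{t+1},\dots,X_n$. Put $a=(1+m_{ij}+\epsilon)/2$ and $b=a-\epsilon$. Each of these observations contributes a factor $b/a$ if $T_{ij}=1$, and $(1-b)/(1-a)$ otherwise. Let $\Lambda$ be the product of the factors, with $0\cdot\infty=0$. Then $j$ wins if $\Lambda^s\ge1/\xi_{ij}$, and $i$ wins otherwise.

The test accepts the promoted index that loses no duel. There is at most one, since any two promoted indices have met. If there is none, it accepts $H_1$.

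Finally, let
$$c(r)=\begin{cases}\dfrac{3r}{2(1+r)},&0<r\le1/3,\\[3mm]\dfrac{12r(1-r)}{(3-r)^2},&1/3\le r\le3/5,\end{cases}$$
so that $c(3/5)=1/2$.

**Theorem 1** *The following hold for all $n$, $k$ and nominal densities, under each $H_j$, in both the i.i.d. and the dependent model.*

*(a) For every $0<r\le3/5$ there are parameters, depending only on $r$ and $\epsilon$, for which*
$$\mathbb P\{\text{error}\}\le\frac{29\,e^{12\epsilon}}{r^2}\;k^re^{-c(r)n\epsilon^2}.$$

*(b) For all $\alpha,\rho\in(0,1]$, if $\lambda_\sigma$ maximizes $G(\sigma,\cdot)$, then*
$$\mathbb P\{\text{error}\}\le A\,k^{r(\alpha,\rho)}e^{-nF(\alpha,\rho)},$$
*where $A=4/(\alpha\rho\eta)$ depends only on $\alpha$, $\rho$ and $\epsilon$.*

**Proof.** In the first three steps we consider one system of weights, of order $\sigma$, and drop the subscript $\sigma$.

*Step 1: the update is well defined.* Let $d_j(\nu)=1-\lambda\epsilon-\lambda\sum_lm_{jl}\nu_l$, which lies in $[1-\lambda,1+\lambda]$. By Brouwer's theorem, the map of the simplex
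$$\nu\longmapsto\Big(p_jd_j(\nu)^{1/\sigma}\Big/\sum_lp_ld_l(\nu)^{1/\sigma}\Big)_{j\in S}$$
has a fixed point. At this point $\nu_j\le Dp_j$, and $d_j=\beta(\nu_j/p_j)^\sigma$ for some $\beta>0$ not depending on $j$. The antisymmetry of $(m_{jl})$ and Jensen's inequality give
$$1-\lambda\epsilon=\sum_j\nu_jd_j=\beta\sum_jp_j(\nu_j/p_j)^{1+\sigma}\ge\beta.$$
Thus (3) has a solution. The solutions have positive entries and form a compact set, which is convex because $\sigma\le1$.

*Step 2: an update does not increase the total weight.* By antisymmetry, $\sum_j\nu_ju_j=0=\mathbb EU$. Fix $x\in[-1,1]$ and let $\pi$ be the $\nu$-mass of $N=\{j:u_j>x\}$. In $\sum_{j\in N}\nu_ju_j$ the terms with both indices in $N$ cancel. Hence
$$\sum_j\nu_j(u_j-x)_+\le\pi(1-\pi)-\pi x\le\frac{(1-x)^2}4=\mathbb E(U-x)_+.$$
A smooth convex function $\phi(u)$ on $[-1,1]$ is an affine function plus $\int_{-1}^1\phi''(x)(u-x)_+\,dx$. Therefore
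$$\sum_j\nu_j\phi(u_j)\le\mathbb E\phi(U).\tag{5}$$
The choice $\phi(u)=(1-\lambda u)^{-1/\sigma}$ gives $\sum_jw_j'\le W$, whatever the observation.

*Step 3: the weight of the true index grows.* From now on let $H_j$ be true. By (2), conditionally on the past, $\mathbb Eu_j\ge\sum_lm_{jl}\nu_l+\epsilon(1-\nu_j)$. By (3) and (4), conditionally on the past,
$$\begin{aligned}\mathbb E(w_j')^{-\sigma}&\le W^{-\sigma}Z^\sigma\big[(1-\lambda\epsilon)p_j^{-\sigma}+\lambda\epsilon\,\nu_j^{1-\sigma}\big]\\&=e^{-\gamma}w_j^{-\sigma}+(1-e^{-\gamma})K\nu_j^{1-\sigma}W^{-\sigma}.\end{aligned}$$
At an update $p_j\le\eta$, so $\nu_j\le D\eta$ and $w_j'\le D^2\eta W$. Put $M=\frac12(D^2\eta)^{-\sigma}$. Then $K\nu_j^{1-\sigma}\le K(D^2\eta)^{1-\sigma}\le M$, and we obtain
$$\mathbb E\big[(w_j')^{-\sigma}-MW^{-\sigma}\big]\le e^{-\gamma}\big[w_j^{-\sigma}-MW^{-\sigma}\big],\qquad MW^{-\sigma}\le\tfrac12(w_j')^{-\sigma}.\tag{6}$$

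Let $\tau$ be the round in which $j$ is promoted, with $\tau=n$ if it never is. Let $w_j(t)$ be its weight at the start of round $t$, and $W_t$ the total weight after the promotions of that round. Define $Y_0=k^\sigma$ and $Y_t=w_j(t)^{-\sigma}-MW_{t-1}^{-\sigma}$ for $1\le t\le\tau$. Step 2 gives $W_t\le W_{t-1}$. So by (6), the process $e^{\gamma t}Y_t$ stopped at $\tau$ is a supermartingale, and $Y_t\ge\frac12w_j(t)^{-\sigma}$. Applying this to both systems of weights, we get, for every stopping time $t\le\tau$,
$$\mathbb E\,e^{t\gamma_\alpha}v_j(t)^{-\alpha}\le2k^\alpha,\qquad\mathbb E\,e^{t\gamma_\rho}w_j(t)^{-\rho}\le2k^\rho.\tag{7}$$

*Step 4: the error probability.* Consider a duel, scheduled in round $t$, between a promoted index $i$ and a pool member $l$. Under $H_i$, (2) shows that $T_{il}=1$ has conditional probability at least $a$. So the $s$-th power of each factor of $\Lambda$ has conditional mean at most $\varphi_b(s)\le e^{-B}$. Under $H_l$ that probability is at most $b$, and the same bound holds for the $(s-1)$-th power. Since $1-s=s\rho$, Markov's inequality gives, conditionally on $X_1,\dots,X_t$,
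$$\mathbb P\{i\text{ loses}\}\le\xi_{il}\,e^{-(n-t)B}\ \text{ under }H_i,\qquad\mathbb P\{l\text{ loses}\}\le\xi_{il}^{-\rho}e^{-(n-t)B}\ \text{ under }H_l.\tag{8}$$

The true index $j$ can fail in three ways.

First, it may never be promoted. Weights never exceed one, so by (7) this has probability at most $2k^\alpha e^{-n\gamma_\alpha}$ and at most $2k^\rho e^{-n\gamma_\rho}$. The geometric mean of these bounds with weights $1-s$ and $s$ is at most $2\delta$.

Second, it may lose a duel scheduled at its own promotion. Sum the first bound in (8) over the opponents and use $V\ge v_j(\tau)$. The conditional probability is then at most $\delta k^{-\alpha}e^{\tau\gamma_\alpha}v_j(\tau)^{-\alpha}$, whose expectation is at most $2\delta$ by (7).

Third, it may lose to the $\ell$-th promoted index, promoted in some round $t$ while $j$ is still in the pool. Each promotion multiplies $VW$ by at most $1-\eta$, and updates do not increase it. So the threshold is computed with $VW\le(1-\eta)^{\ell-1}$. The definition of $\delta$ gives
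$$\delta^{1+\rho}\ge k^{\rho+\alpha\rho}\exp\big(-t(\rho\gamma_\alpha+\gamma_\rho)-(n-t)(1+\rho)B\big).$$
The second bound in (8) is therefore
$$\delta^{-\rho}k^{\alpha\rho}V^{\alpha\rho}W^\rho w_j(t)^{-\rho}e^{-t\rho\gamma_\alpha-(n-t)(1+\rho)B}\le\delta\,(VW)^{\alpha\rho}\,k^{-\rho}e^{t\gamma_\rho}w_j(t)^{-\rho}.$$
By (7), this event has probability at most $2\delta(1-\eta)^{\alpha\rho(\ell-1)}$.

Adding the three contributions and using $(1-\eta)^{\alpha\rho}\le1-\alpha\rho\eta$, we find
$$\mathbb P\{\text{error}\}\le4\delta+\frac{2\delta}{\alpha\rho\eta}\le\frac{4\delta}{\alpha\rho\eta}.\tag{9}$$
This proves (b).

*Step 5: explicit parameters.* Put $q=1/\sigma$, $y=3\epsilon/(q+1)$ and $\lambda_\sigma=\tanh y$. Let $\psi(x)=\log(\sinh x/x)$, with $\psi(0)=0$. Evaluating $Z$ gives
$$-\gamma_\sigma=\log(\cosh y-\epsilon\sinh y)+\frac{\psi((q-1)y)-\psi(y)}q.$$
By Taylor's formula, with $y_0=\operatorname{artanh}\epsilon$, the first term equals
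$$-\epsilon y+\frac{y^2}2-\int_0^y(y-x)\tanh^2(y_0-x)\,dx.$$
The expansion $\psi'(x)=\sum_{l\ge1}2x/(x^2+\pi^2l^2)$ gives $x/3-x^3/45\le\psi'(x)\le x/3$ for $x\ge0$. So the second term is at most $(q-2)y^2/6$ if $q\ge2$, and at most $(q-2)y^2/6+y^4/180$ if $1\le q<2$. In the latter case $\epsilon\le y\le3\epsilon/2$. As $\tanh(y_0-x)\ge\epsilon-x$, the integral is then at least $\epsilon^4/4\ge y^4/180$. In both cases
$$\gamma_\sigma\ge\epsilon y-\frac{(q+1)y^2}6=\frac{\epsilon y}2=\frac{3\sigma\epsilon^2}{2(1+\sigma)}.$$
It follows that $K_\sigma\le(e^{2y}-1)/y\le2e^{2y}$. Since $D_\sigma=e^{2qy}$, we get $1/\eta\le4e^{12\epsilon}$.

Let $\mathrm{kl}$ denote binary relative entropy. Pinsker's inequality gives the known estimate (see Gilardoni [6])
$$-\log\varphi_b(s)=\min_{0\le p\le1}\{(1-s)\,\mathrm{kl}(p,a)+s\,\mathrm{kl}(p,b)\}\ge2s(1-s)\epsilon^2.$$
With $x=1-s$ and $r=r(\alpha,\rho)$, we have thus shown that $\delta\le k^re^{-n\epsilon^2\Phi}$, where
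$$\Phi=\min\Big\{\tfrac32\,x\big(2-x-x/r\big),\ 2x(1-x)\Big\}.\tag{10}$$
For $r\le1/3$ take $\alpha=\rho=r$, so that $x=r/(1+r)$. For $1/3\le r\le3/5$ take $\alpha=(1-r)/2$ and $\rho=2r/(3-3r)$, so that $x=2r/(3-r)$. In each case $r(\alpha,\rho)=r$, $\Phi=c(r)$ and $\alpha\rho\ge5r^2/9$. Now (a) follows from (9). □

We turn to lower bounds. For fixed $\epsilon$, let $P(n,k)$ be the minimax error probability in the i.i.d. model, maximized over $d$ and the nominal densities. Let $\overline P(n,k)\ge P(n,k)$ be the same quantity in the dependent model. Define
$$C=\max_{\mu>0}\Big\{\mu\epsilon-\log\frac{\sinh\mu}\mu\Big\},\qquad E(R)=\sup_{\alpha,\rho\in(0,1]}\{F(\alpha,\rho)-r(\alpha,\rho)R\}.$$
Note that $C\ge\frac32\epsilon^2$, and $C=\frac32\epsilon^2+O(\epsilon^4)$ as $\epsilon\to0$.

**Theorem 2** *In (a)–(c), fix $\epsilon$ and let $n\to\infty$ with $n^{-1}\log k\to R$.*

*(a) If $R>C$, then $P(n,k)\to1$.*

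*(b) If $0<R<C$, then $-n^{-1}\log\overline P(n,k)\to E(R)>0$.*

*(c) There is $R_0=R_0(\epsilon)<C$ such that $-n^{-1}\log P(n,k)\to E(R)$ for $R_0\le R<C$.*

*(d) Let $0<r\le3/5$. If $P(n,k)\le A(\epsilon)k^re^{-\tilde cn\epsilon^2}$ for all $n,k,\epsilon$, then $\tilde c\le\min\{\frac{3r}{2(1+r)},\frac12\}$. If the same bound holds for $\overline P(n,k)$, then $\tilde c\le c(r)$.*

**Proof.** The observations will lie in $[-1,1]^k$, and densities are taken relative to the uniform law. Let $\mathcal G$ be the set of bounded $g\ge0$ on $[-1,1]$ with $\mathbb Eg(U)=1$ and $\mathbb EUg(U)=\epsilon$. For $g,\tilde g\in\mathcal G$ and an independent copy $U'$ of $U$,
$$\mathbb E|g(U)-\tilde g(U')|\ge\mathbb E\big[(g(U)-\tilde g(U'))\operatorname{sign}(U-U')\big]=2\epsilon.\tag{11}$$
Members of $\mathcal G$ applied to different coordinates are therefore admissible nominal densities. Write $\kappa_g(x)=\log\mathbb Eg(U)^x$.

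Let $g_0\in\mathcal G$ be proportional to $e^{\mu u}$, where $\mu$ attains $C$. For $g\in\mathcal G$ we have $\mathbb Eg\log g=C+\mathbb Eg\log(g/g_0)$, which exceeds $C$ unless $g=g_0$. Take $f^{(j)}(x)=g_0(x_j)$ and $C<z<R$. For any test, the average probability of a correct decision is at most
$$e^{nz}/k+\mathbb P_{f^{(1)}}\Big\{\prod_{t\le n}g_0(X_{t,1})>e^{nz}\Big\}.$$
This tends to zero by the law of large numbers, which proves (a).

*Step 1: the density that attains $G$.* The mean of the density proportional to $(1-\lambda u)^{-1-1/\sigma}$ goes from $0$ to $1$ as $\lambda$ does. Its derivative is the covariance of two increasing functions, hence positive. So exactly one such density $g_\sigma$ is in $\mathcal G$, and it depends smoothly on $\sigma$. For $g\in\mathcal G$ and $x=1/(1+\sigma)$, Hölder's inequality gives
$$\mathbb Eg(U)^x\le(1-\lambda\epsilon)^xZ(\sigma,\lambda)^{1-x},$$
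with equality exactly when $g\propto(1-\lambda u)^{-1-1/\sigma}$. Hence
$$G(\sigma)=\min_{g\in\mathcal G}\Big\{-(1+\sigma)\,\kappa_g\Big(\frac1{1+\sigma}\Big)\Big\},\tag{12}$$
and $g_\sigma$ is the only minimizer.

For fixed positive nonconstant $g$, the expression in braces has positive first derivative and negative second derivative in $\sigma$. The smooth function $G$ touches one of these functions from below at each point, so $G'>0$ and $G''<0$. Comparing first derivatives gives
$$z_\sigma:=\kappa_{g_\sigma}'\Big(\frac1{1+\sigma}\Big)=(1+\sigma)G'(\sigma)-G(\sigma).$$
Thus $z_\sigma$ is strictly decreasing, and $G(\sigma)-\sigma G'(\sigma)$ is increasing. Using $g_0$ in (12) and Jensen's inequality gives $G(\sigma)\le\sigma C$. On the other hand, $G(\sigma,\sigma\mu)/\sigma\to C$ as $\sigma\to0$. So $G(0+)=0$ and $G'(0+)=C$.

*Step 2: the density that attains $B$.* For $a=b+\epsilon<1$, let $h_b$ equal $b/a$ on $[-1,2a-1]$ and $(1-b)/(1-a)$ elsewhere. Then
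$$h_b\in\mathcal G,\qquad\mathbb E|h_b(U)-1|=2\epsilon,\qquad\kappa_{h_b}=\log\varphi_b.$$
The function $b\mapsto\varphi_b(s)$ is strictly concave, with infinite slopes at both ends. Its maximizer is thus unique, interior and continuous in $\rho$. Let $h$ be the corresponding $h_b$ and put $z_*=\kappa_h'(s)$. We need three facts.

(i) We have $sG(\rho)<B(\rho)$. This follows from (12), since $h\ne g_\rho$.

(ii) We have $G(\rho)\le B(\rho)$ for all $\rho$ up to some $\rho_0>0$. Indeed, as $s\uparrow1$, the Rényi divergence $-(1-s)^{-1}\log\varphi_b(s)$ increases to $\mathrm{kl}(b,a)$. This limit equals $\mathbb Eh_b\log h_b>C$, or is infinite if $a=1$. By continuity and compactness in $b$, there is $C'>C$ with $B(\rho)\ge(1-s)C'$ for small $\rho$. For small $\rho$ this exceeds $\rho C\ge G(\rho)$.

(iii) If $\rho<1$, then $z_*>0$. If $\rho=1$, then $z_*=0$ and $B(1)<G(1)$. For the first claim, $\varphi_b(1-s)=\varphi_{1-a}(s)$ gives $\kappa_h(1-s)\le\kappa_h(s)$, and $\kappa_h$ is strictly convex. For $\rho=1$ the maximizer is $b=(1-\epsilon)/2$, so $\kappa_h$ is symmetric about $1/2$. Since $Z(\frac12,\lambda)=1/(1-\lambda^2)$,
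$$B(1)=-\tfrac12\log(1-\epsilon^2)=G(1/2)<G(1).\tag{13}$$

*Step 3: a hard testing problem.* Suppose that $0<\alpha\le\rho\le1$ and $0<\theta\le1$ satisfy
$$z:=\theta z_\alpha=\theta z_\rho+(1-\theta)z_*,\qquad R=\theta G'(\alpha).\tag{14}$$
We claim that
$$\limsup-\frac1n\log\overline P(n,k)\le\theta\big[(1-s)G(\alpha)+sG(\rho)\big]+(1-\theta)B(\rho)-r(\alpha,\rho)R,\tag{15}$$
and that the same holds for $P(n,k)$ if $\theta=1$.

Split the indices into sets $I$ and $J$ whose sizes differ by at most one. For the first $\lfloor\theta n\rfloor$ observations, the nominal densities are $g_\alpha(x_i)$ for $i\in I$ and $g_\rho(x_j)$ for $j\in J$. Let $L_i$ be the likelihood of $i\in I$ at the end of this period, and let $i^*$ be the first index maximizing it. For the remaining observations, $i^*$ has nominal density $1$, and every other $l$ has $h(x_l)$. By (11) and Step 2, all distances are at least $2\epsilon$. If $\theta=1$, the model is i.i.d.

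For $j\in J$, let $L_j$ be the likelihood of the whole sample. Under the uniform law $\mathbb P_0$ the variables $L_1,\dots,L_k$ are independent, and the full likelihood of $i^*$ is $\max_IL_i$. Any decision rejects all of $I$ or all of $J$. So the sum of the $k$ error probabilities is at least
$$\mathbb E_0\min\big(\max_IL_i,\ \max_JL_j\big).\tag{16}$$

Tilt $\mathbb P_0$ by $L_i^{1/(1+\alpha)}$ for $i\in I$, or by $L_j^s$ for $j\in J$. By (14), the corresponding $\log L$ is then a sum of bounded independent terms with mean $nz+O(1)$. By Chebyshev's inequality it is within $n^{2/3}$ of $nz$ with probability tending to one. Changing back to $\mathbb P_0$ gives
$$\mathbb P_0\{\log L_i\ge nz-n^{2/3}\}\ge e^{-nR-o(n)},\qquad\mathbb P_0\{\log L_j\ge nz-n^{2/3}\}\ge e^{-nQ-o(n)},$$
where $Q=sz+\theta sG(\rho)+(1-\theta)B(\rho)$.

Next we check that $Q\ge R$. Convexity of $\kappa_h$ and $\kappa_h(1)=0$ imply $B(\rho)\ge(1-s)z_*$, so
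$$\begin{aligned}Q-z&=\theta[G(\rho)-\rho G'(\rho)]+(1-\theta)[B(\rho)-(1-s)z_*]\\&\ge\theta[G(\alpha)-\alpha G'(\alpha)]=R-z.\end{aligned}$$
A union of $N$ independent events of probability $p$ has probability at least $\frac12\min(1,Np)$. Hence (16) is at least $e^{n(z+R-Q)-o(n)}$, and the largest error probability is at least $e^{-n(Q-z)-o(n)}$. Substituting $z=(1+\alpha)R-\theta G(\alpha)$ turns $Q-z$ into the right side of (15).

*Step 4: proof of (b) and (c).* Theorem 1(b) shows that both exponents are at least $E(R)$. By (ii) and $G'(0+)=C$, we have $E(R)>0$ for $R<C$.

Given $\rho$, let $\alpha$ be the largest number in $(0,\rho]$ with $(1-s)G(\alpha)+sG(\rho)\le B(\rho)$. It exists by (i), and it is continuous in $\rho$. Put
$$\theta=\frac{z_*}{z_*+z_\alpha-z_\rho}.$$
For $\rho<1$ we have $0<\theta\le1$, and (14) holds with $R=\theta G'(\alpha)$. If $\alpha=\rho$, then $\theta=1$ and $F(\alpha,\rho)=G(\rho)$. Otherwise the two terms defining $F(\alpha,\rho)$ are equal. In either case the right side of (15) is $F(\alpha,\rho)-r(\alpha,\rho)R\le E(R)$.

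The rate $\theta G'(\alpha)$ is continuous in $\rho$. It tends to $C$ as $\rho\to0$ by (ii), and to $0$ as $\rho\to1$ by (iii). It therefore takes every value in $(0,C)$, which proves (b). For $\rho\le\rho_0$ we have $\theta=1$, which proves (c) with $R_0=G'(\rho_0)$.

*Step 5: proof of (d).* Use $g(u)=1+3\epsilon u$ in (12), and $a=1/2$ in the definition of $B$. As $\epsilon\to0$, uniformly in the parameters,
$$G(\sigma)\le\frac{3\sigma\epsilon^2}{2(1+\sigma)}+O(\epsilon^3),\qquad B(\rho)\le2s(1-s)\epsilon^2+O(\epsilon^3).\tag{17}$$
Comparing the assumed bound with (15) for $\theta=1$ and $\alpha=\rho=r$ gives $\tilde c\epsilon^2\le G(r)$. Hence $\tilde c\le3r/(2+2r)$. For $k=2$, the densities $1\pm\epsilon\operatorname{sign}(x_1)$ have Chernoff exponent $-\frac12\log(1-\epsilon^2)$, so $\tilde c\le1/2$.

It remains to treat $\overline P$ for $r<3/5$. Extend $c$ by the value $1/2$ beyond $3/5$. The extension is differentiable and concave, since $c'(r)$ equals $\frac32(1+r)^{-2}$, $12(3-5r)/(3-r)^3$ and $0$ on the three pieces.

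In (10), the first term is largest at $x=r/(1+r)$ and decreases afterwards. The second increases on $(0,1/2]$, and the two agree at $x=2r/(3-r)$. Hence $\Phi\le c(r(\alpha,\rho))$ for all $\alpha,\rho$, and (17) gives $F(\alpha,\rho)\le c(r(\alpha,\rho))\epsilon^2+O(\epsilon^3)$. Take $R=c'(r)\epsilon^2\in(0,C)$. By (b) and the concavity of $c$,
$$\tilde c\epsilon^2-rR\le E(R)\le c(r)\epsilon^2-rR+O(\epsilon^3).$$
Letting $\epsilon\to0$ finishes the proof. □

## 2 Discussion

METHODOLOGY. The test sees the data only through the Scheffé sets used in [2]. The gain comes from (5): a single comparison can have variance one, but the averaged comparisons have weighted mean square at most $1/3$. This is a weighted form of Landau's inequality for tournament scores [10]. The same constant appears in Plackett's bound on the mean difference in terms of the standard deviation [13].

The update is in the spirit of multiplicative weights for games (Freund and Schapire [4]), and the implicit choice of $\nu$ resembles a proximal step (Nemirovski [12]). The duels are likelihood ratio tests with shifted thresholds, as in [7]. The expression minimized in (12) is Gallager's function [5], and the lower bounds use the change of measure familiar from coding theory.

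SAMPLE SIZE. Fix $\epsilon$ and an error level in $(0,1)$. By Theorem 2(a) and (b), the worst-case number of i.i.d. observations needed as $k\to\infty$ is
$$(1+o(1))\,\frac{\log k}{C}.$$
Theorem 1(a) with $r=(\log k)^{-1/2}$ shows that $(2/3+o(1))\epsilon^{-2}\log k$ observations suffice, uniformly in $\epsilon$. Since $C\sim3\epsilon^2/2$, the constant $2/3$ cannot be lowered. For small $\epsilon$, the corresponding constants are $6$ for the bound of [2] and $2$ for (1).

LARGE MARGINS. The improvement is not confined to small $\epsilon$. By (13), Theorem 1(b) with $\alpha=1/2$ and $\rho=1$ gives
$$\mathbb P\{\text{error}\}\le A(\epsilon)\,k^{3/4}(1-\epsilon^2)^{n/2}$$
for every margin. We have not optimized the constant factors, and for small $k$ the bound (1) is numerically better.

COMPUTATION. Each round minimizes a quadratic function over the convex set (3), in at most $k$ variables, once for each system of weights. In the i.i.d. model the numbers $m_{ij}$ are the only integrals of the nominal densities that are required.

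CONVEX HYPOTHESES. The proof of Theorem 1 uses only (2) and antisymmetry. Suppose that $H_1,\dots,H_k$ are arbitrary nonempty convex sets of densities at mutual $L_1$ distance at least $2\epsilon$. The Hahn–Banach theorem provides antisymmetric functions $T_{ij}$ with values in $[-1,1]$, and antisymmetric numbers $m_{ij}$, that satisfy (2). For $i<j$, replace $T_{ij}(X_t)$ by a random sign with this conditional mean, and keep $T_{ji}=-T_{ij}$. Theorem 1 then holds unchanged for the resulting randomized test.

WHAT REMAINS OPEN. For i.i.d. data we have not determined the exponent at rates below $R_0$. By Theorem 2(d), the constant $c(r)$ is optimal in that model for $r\le1/3$, and is within a factor $25/24$ of optimal for $1/3<r\le3/5$. In particular, the smallest power of $k$ that can multiply $e^{-n\epsilon^2/2}$ lies between $1/2$ and $3/5$. In the dependent model it is exactly $3/5$.
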